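# Optimal Tensor Methods without Restarts in Uniformly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal tensor method of order $p\ge2$ exploits uniform convexity of degree $q$ through restarts, whose schedule depends on $q$ and on the modulus. We ask what the method does when it is never restarted. It still converges linearly, and we determine its worst-case complexity up to a constant factor. The condition number enters with the exponent $\frac{2}{3p+1-q}$ instead of $\frac{2}{3p+1}$, so for $q=p+1$ acceleration is lost completely. We then show that the loss can be repaired without restarts. A modified method, with one tensor step per iteration and no line search, attains the exponent $\frac2{3p+1}$ for all degrees and moduli at once, knowing neither.

## 1. Introduction

We study the problem

$$f(x)\to\min_{x\in\mathbb R^n},$$

where $f$ is convex and its derivative of order $p\ge2$ is $M_p$-Lipschitz. Our main case is that of uniform convexity of degree $q\in[2,p+1]$:

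$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac{\sigma_q}{q}\|y-x\|^q\qquad\forall x,y.\tag{1}$$

Let $R>0$ be the distance from the starting point to the solution set, and put

$$\Delta=\frac{\sigma_q}{q}R^q,\qquad \kappa=\frac{M_pR^{p+1}}{\Delta}=M_p\Big(\frac q{\sigma_q}\Big)^{\frac{p+1}q}\Delta^{\frac{p+1-q}{q}}.$$

The number $\Delta$ is at most the initial residual. For $q=p+1$, $\kappa$ is $p+1$ times the $p$-th order condition number $M_p/\sigma_{p+1}$.

Building on Monteiro and Svaiter (2013) and Nesterov (2021), Gasnikov et al. (2019) obtained a method with the optimal rate $k^{-(3p+1)/2}$; see also Bubeck et al. (2019) and Jiang et al. (2019). Kovalev and Gasnikov (2022) and Carmon et al. (2022) later removed the logarithmic cost of its line search. Under (1), Gasnikov et al. restart their method and get the first row of the table below, with a bound on the initial residual in place of $\Delta$. The exponent $\frac2{3p+1}$ is optimal for deterministic methods (Arjevani et al., 2019; Kornowski and Shamir, 2020; Bai and Bullins, 2025). For $q=p+1$, so is the whole product (Bai, 2026).

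The restart schedule requires $q$, $\sigma_q$ and a bound on the initial residual. Yet the method already has a feedback mechanism, since its proximal coefficient decreases together with its steps. Does this feedback detect uniform convexity by itself? The other two rows give our answer.

| Method | $q=p+1$ | $q<p+1$ |
|---|---|---|
| With restarts | $O(\kappa^{\frac2{3p+1}}\log\frac\Delta\varepsilon)$ | $O(\kappa^{\frac2{3p+1}}+\log\frac\Delta\varepsilon)$ |
| Without restarts (Theorems 1, 2) | $\Theta(\kappa^{\frac1p}\log\frac\Delta\varepsilon)$ | $\Theta(\kappa^{\frac2{3p+1-q}}+\log\frac\Delta\varepsilon)$ |
| Modified, without restarts (Theorem 6) | $O(\kappa^{\frac2{3p+1}}\log\frac\Delta\varepsilon)$ | $O(\kappa^{\frac2{3p+1}}+\log\frac\Delta\varepsilon)$ |

The bound $\kappa^{1/p}\log\frac\Delta\varepsilon$ is that of the non-accelerated tensor method (Doikov and Nesterov, 2020). For $p=q=2$ the exponent without restarts is $2/5$. It is worse than the optimal $2/7$, and also worse than the $1/3$ of the restarted method of Nesterov (2008).

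The closest earlier results concern first-order methods. Bao et al. (2023) prove that the fast gradient method converges linearly without restarts or knowledge of the strong convexity modulus. Aujol et al. (2024) show that FISTA with large friction has the rate $k^{-2q/(q-2)}$ under growth of degree $q>2$. Kuruzov et al. (2026) give an optimal restart-free first-order method that adapts to unknown growth. Adaptation through restarts is treated by Roulet and d'Aspremont (2020) and Renegar and Grimmer (2022).

For $p\ge2$, Alves (2021) avoids restarts by using a known strong convexity modulus. Ji and Lan (2025) give a restarted parameter-free method for the gradient norm, with exponent $\frac1{p+1}$ when $q=p+1$. We know of no earlier tight analysis of the unrestarted optimal method under (1). Nor do we know of a restart-free tensor method that is optimal without knowing $q$ and $\sigma_q$.

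**Our contributions.**

- We find the worst-case iteration complexity of the unrestarted optimal tensor method for all $p\ge2$ and $q\in[2,p+1]$.
- We give a single-loop modification with the optimal dependence on $\kappa$ in oracle calls. It needs only a growth condition, of unknown degree and modulus, and the minimizer need not be unique.
- We show that this modification can dispense with $M_p$ at an additive logarithmic cost.

**Notations and generalities.** Norms are Euclidean. We write $X_*$ for the solution set, $d(x)=\operatorname{dist}(x,X_*)$ and $F_k=f(y_k)-f^*$. Positive constants $c,C$, and those hidden in $O$ and $\asymp$, depend only on $p,q$ and may change from line to line. Decreasing $\sigma_q$ if necessary, we assume $\kappa\ge1$. When one step is discussed, we drop its index and mark new values by $+$.

## 2. Optimal Tensor Method without Restarts

For $L\ge0$ let

$$T_L(x)\in\operatorname{Arg}\min_z\Big\{\sum_{i=0}^p\frac1{i!}\nabla^if(x)[z-x]^i+\frac{pM_p}{(p+1)!}\|z-x\|^{p+1}+\frac L2\|z-x\|^2\Big\}.$$

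This problem is convex (Nesterov, 2021, Theorem 1). With each such step we associate

$$s=T_L(x)-x,\qquad g=\nabla f(T_L(x)),\qquad h=\frac{M_p}{(p-1)!}\|s\|^{p-1}.$$

The optimality condition and Taylor's formula give

$$\|g+(L+h)s\|\le\frac{M_p}{p!}\|s\|^p=\frac hp\|s\|.\tag{2}$$

In this notation, the method of Gasnikov et al. (2019) reads as follows.

> **Algorithm 1. Optimal Tensor Method.** Set $u_0=y_0$, $A_0=0$. For $k=0,1,\dots$:
>
> 1. Choose $L_k>0$ such that
> $$\frac p{4(p+1)}\le\frac{h_k}{L_k}\le\frac p{2(p+1)},\tag{3}$$
> where $a_k>0$ and
> $$L_ka_k^2=A_k+a_k=A_{k+1},\quad \tau_k=\frac{a_k}{A_{k+1}},\quad x_k=(1-\tau_k)y_k+\tau_ku_k,\quad y_{k+1}=T_{L_k}(x_k).$$
> 2. Set $u_{k+1}=u_k-a_kg_k$.

A *run* is any sequence generated by these rules. Define

$$N_1=\kappa^{\frac1p}\log\frac\Delta\varepsilon\quad(q=p+1),\qquad N_1=\kappa^{\frac2{3p+1-q}}+\log\frac\Delta\varepsilon\quad(q<p+1).$$

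**Theorem 1.** *Let (1) hold and $\varepsilon\le\Delta/2$. Every run of Algorithm 1 satisfies $F_k\le\varepsilon$ for all $k\ge CN_1$.*

**Theorem 2.** *Let $M_p,\sigma_q,R,\varepsilon$ satisfy $\kappa\ge C$ and $\varepsilon\le\Delta\kappa^{-C}$. In a sufficiently large dimension there are a problem with these parameters, satisfying (1), and a run of Algorithm 1 with $F_k>\varepsilon$ for all $1\le k\le cN_1$.*

The worst case is thus taken over dimensions, functions and the choices of $L_k$ allowed by (3).

### 2.1. Accelerated hybrid proximal extragradient step

The following lemma is the one-step inequality of Monteiro and Svaiter (2013), with the damping of Carmon et al. (2022) and an arbitrary comparison point.

**Lemma 3.** *Let $A\ge0$, $a>0$, $t=\frac a{A+a}\le\tau\le1$ and $x=(1-\tau)y+\tau u$. Let $z=x+\tau w$ and $g=\nabla f(z)$ satisfy $\|ag+w\|\le\frac12\|w\|$. Put*

$$y^+=y+\tfrac t\tau(z-y),\qquad u^+=u-ag,\qquad \bar u=u+w.$$

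*Then $y^+=y+t(\bar u-y)$, $\|u^+-\bar u\|\le\frac12\|w\|$, and for every $b\in\mathbb R^n$*

$$(A+a)f(y^+)+\tfrac12\|u^+-b\|^2+\tfrac38\|w\|^2\le Af(y)+af(b)+\tfrac12\|u-b\|^2.\tag{4}$$

**Proof.** The first two claims follow from $z=(1-\tau)y+\tau\bar u$ and $\bar u-u^+=ag+w$. Let $\ell\le f$ be the linearization of $f$ at $z$. Then $f(z)\le(1-\tau)f(y)+\tau\ell(\bar u)$, so by convexity

$$f(y^+)\le(1-t)f(y)+t\ell(\bar u)\le(1-t)f(y)+tf(b)+t\langle g,\bar u-b\rangle.$$

Multiply by $A+a$ and use the identity

$$2a\langle g,\bar u-b\rangle=\|u-b\|^2-\|u^+-b\|^2-\|w\|^2+\|u^+-\bar u\|^2.\qquad\blacksquare\tag{5}$$

Suppose all steps have this form, with $A_0=0$, $u_0=y_0$ and $A_k\le A_{k+1}\le A_k+a_k$. Sum (4) with $b$ equal to the solution $x_*$ nearest to $y_0$. This gives $\|u_k-x_*\|\le R$ and $\|w_k\|\le2R$, hence

$$\|\bar u_k-x_*\|\le2R,\qquad\|y_k-x_*\|\le2R.\tag{6}$$

Algorithm 1 fits Lemma 3 with $t=\tau$ and $w=s/\tau$. Indeed, $a=1/(\tau L)$, and (2), (3) give $\|g+Ls\|\le\frac L2\|s\|$.

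**Lemma 4.** *Suppose $n$ steps, with $s_k=\tau_kw_k$, satisfy $h_k\ge1/(12\tau_k^2A)$, $\sum\tau_k\le S$ and $\sum\|w_k\|^2\le5E$. Then*

$$n^{\frac{3p+1}2}\le CM_p\big(S\sqrt E\big)^{p+1}A/E.$$

**Proof.** Each step has $\tau_k^{p+1}\|w_k\|^{p-1}\ge c/(M_pA)$. The geometric mean of the left-hand sides is at most $(S/n)^{p+1}(5E/n)^{(p-1)/2}$. $\blacksquare$

Both of our upper bounds use a nonincreasing energy $E_k$ with $A_kF_k\le E_k\le R^2$. Then $\delta_k=E_k/A_k$ is a nonincreasing upper bound on $F_k$. *Stage $i$* is the interval of indices $k\ge1$ with

$$2^{i-1}\Delta<\delta_k\le2^i\Delta.$$

We write $A,E,\delta$ for the values at its first index. Throughout the stage, $A_k\le2A$ and $E_k\ge E/2$.

Both methods have $1/A_1\le12h_0$ and $\|s_0\|\le2R$, so $\delta_1\le C\kappa\Delta$. It therefore suffices to count the indices in the stages with

$$\varepsilon/\Delta<2^i\le C\kappa.\tag{7}$$

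### 2.2. Proof of Theorem 1

Assume $x_*=0$ and $f^*=0$, and set $E_k=A_kF_k+\frac12\|u_k\|^2$. By (4), $E_{k+1}\le E_k-\frac38\|w_k\|^2$.

Consider the $n\ge1$ steps that begin and end in stage $i$. They satisfy

$$S:=\sum\tau_k\le1,\qquad\sum\|w_k\|^2\le\tfrac43E,\qquad h_k\ge\frac{L_k}6\ge\frac1{12\tau_k^2A}.$$

By (1), all $y_k$ in the stage have norm at most $r=R(\delta/\Delta)^{1/q}$. We claim that

$$S\sqrt E\le C\min\{R,\,r\sqrt n\}.\tag{8}$$

Only the second bound needs proof. We use the cross term $V=\langle u,y\rangle$, familiar from the analysis of inertial systems. Since $\|u^+-u\|\le\frac32\|w\|$,

$$V^+-V=\langle u^+-u,y\rangle+\tau\langle u^+,\bar u-y\rangle\ge-\tfrac32r\|w\|+\tau\big(\tfrac12\|u^+\|^2-\tfrac14\|w\|^2-r^2\big).$$

Moreover, $\tau A^+F^+\le a\langle g,y^+\rangle\le\frac32r\|w\|$. Add these inequalities and use $E_{k+1}-\frac14\|w_k\|^2\ge E/6$:

$$\tfrac16\tau_kE\le V_{k+1}-V_k+3r\|w_k\|+\tau_kr^2.$$

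Summation, with $|V_k|\le r\sqrt{2E}$, gives $\frac16SE\le Cr\sqrt{nE}+Sr^2$. This proves (8) when $r^2\le E/12$. In the other case (8) follows from $S\le1$.

Lemma 4 and (8) yield

$$n\le C\min\Big\{\big(\kappa2^{-i}\big)^{\frac2{3p+1}},\ \big(\kappa2^{i\frac{p+1-q}q}\big)^{\frac1p}\Big\}.$$

It remains to sum $n+1$ over the stages (7).

If $q<p+1$, the two expressions are geometric progressions in opposite directions. They meet at $2^i=\kappa^{-q/(3p+1-q)}$, with the value $\kappa^{2/(3p+1-q)}$. Hence the sum is $O(N_1)$.

If $q=p+1$, the stages with $i\ge0$ contribute $O(\kappa^{2/(3p+1)})$ in total, and each other stage contributes $O(\kappa^{1/p})$. $\blacksquare$

### 2.3. Proof of Theorem 2

**Proposition 5.** *Let $m\ge C$. Put $r_*=1/m$ if $q<p+1$, and take any $r_*\in(0,m^{-C}]$ if $q=p+1$. There is a problem with*

$$M_p=(p-1)!\,m^{2p},\qquad\sigma_q\ge cr_*^{p+1-q},\qquad R=\sqrt3,$$

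*and a run of Algorithm 1 on it with $F_k\ge cr_*^{p+1}$ for $1\le k\le N$. Here $N\ge cm^2$ if $q<p+1$, and $N\ge cm^2\log(1/r_*)$ if $q=p+1$.*

The proof is in Appendix A, and its idea is the following. For small steps, $v=Ay$ approximately obeys $dv/dA=u$, $du/dA=-\nabla f(y)$. If $f$ is positively homogeneous of degree one, this is motion without friction. We build a uniformly convex function that looks nearly homogeneous along the trajectory, by sending the trajectory into new coordinates at every turn.

To deduce Theorem 2, note that Algorithm 1 commutes with rescaling of $x$ and $f$. Hence only $\kappa$ and $\varepsilon/\Delta$ matter. Take $m=c\kappa^{1/(3p+1-q)}$, with $c$ so small that the problem in Proposition 5 has condition number at most $\kappa$. Decrease $\sigma_q$ to get equality. Then $\Delta\le C$.

For $q=p+1$, the choice $r_*=C(\varepsilon/\Delta)^{1/(p+1)}$ proves the theorem. For $q<p+1$ we have $cr_*^{p+1}>\varepsilon$, so $c\kappa^{2/(3p+1-q)}$ iterations are necessary. Lemma 10 gives another problem, which needs $c\log(\Delta/\varepsilon)$ iterations. Take the harder of the two. $\blacksquare$

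## 3. Extension for Unknown Growth

The slowdown arises when $A_k$ grows while $u_k$ stays far from the solution. We therefore add only a fixed fraction of $a_k$ to $A_k$. This corresponds to increasing the friction in the fast gradient method (Su et al., 2016; Aujol et al., 2024). We also replace the line search by a variant of the damping and doubling rule of Carmon et al. (2022).

> **Algorithm 2. Restart-Free Optimal Tensor Method.** Set $u_0=y_0$, $A_0=L_0=0$, $\tau_0=1$. For $k=0,1,\dots$:
>
> 1. Compute $x_k=(1-\tau_k)y_k+\tau_ku_k$, $z_k=T_{L_k}(x_k)$ and $a_k=\dfrac1{\tau_k(L_k+h_k)}$.
> 2. Set
> $$y_{k+1}=y_k+\frac{a_k}{\tau_k(A_k+a_k)}(z_k-y_k),\qquad u_{k+1}=u_k-a_kg_k,\qquad A_{k+1}=A_k+\frac{a_k}{12}.$$
> 3. Set $\tau_{k+1}=\min\{2\tau_k,\frac12\}$ if $h_k\le L_k$, and $\tau_{k+1}=\tau_k/2$ otherwise.
> 4. Set $L_{k+1}=\dfrac{1-\tau_{k+1}}{\tau_{k+1}^2A_{k+1}}$.

Instead of (1), we only assume that for some $q\ge2$

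$$f(x)-f^*\ge\frac{\sigma_q}qd(x)^q\qquad\text{whenever }d(x)\le2R.\tag{9}$$

**Theorem 6.** *If $X_*\neq\emptyset$, Algorithm 2 satisfies $F_k\le CM_pR^{p+1}k^{-(3p+1)/2}$ for $k\ge1$. If (9) also holds and $\varepsilon\le\Delta/2$, then $F_k\le\varepsilon$ for all $k\ge CN_2$, where*

$$N_2=\begin{cases}\kappa^{\frac2{3p+1}}+\log\frac\Delta\varepsilon,&q<p+1,\\[2pt] \kappa^{\frac2{3p+1}}\log\frac\Delta\varepsilon,&q=p+1,\\[2pt] \big(\kappa(\Delta/\varepsilon)^{\frac{q-p-1}q}\big)^{\frac2{3p+1}},&q>p+1.\end{cases}$$

### 3.1. Proof of Theorem 6

For $k\ge1$ put $\alpha_k=a_k/A_k$. Then $\alpha_k\le\tau_k/(1-\tau_k)\le1$. This and (2) show that Lemma 3 applies, as it also does at $k=0$. By (6), inequality (9) holds at every $y_k$.

*Energy.* Let

$$E_k=A_kF_k+\tfrac13d(u_k)^2+\tfrac16\|u_k-y_k\|^2.$$

Take (4) with $b$ the projection of $u$ onto $X_*$, and with $b=y^+$. Adding these with weights $\frac23$ and $\frac13$ gives

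$$E^++\tfrac7{12}aF^++\tfrac38\|w\|^2\le E-\tfrac16\big(\|u-y\|^2-\|u-y^+\|^2\big).$$

At $k=0$ we have $u-y^+=-w$, so $E_1\le E_0=R^2/3$.

For $k\ge1$ put $v=\bar u-y^+$. Then $u-y^+=v-w$ and $u-y=(1+\alpha)v-w$. The bracket equals $(2\alpha+\alpha^2)\|v\|^2-2\alpha\langle v,w\rangle$, which is at least $2\alpha\|v\|^2-\|w\|^2$. Thus

$$E-E^+\ge\tfrac7{12}aF^++\tfrac\alpha3\|v\|^2+\tfrac5{24}\|w\|^2.\tag{10}$$

On the other hand, by the Cauchy–Schwarz inequality,

$$E^+\le A^+F^++\tfrac12\big(\|v\|+\tfrac12\|w\|+d(y^+)\big)^2\le A^+F^++\|v\|^2+\tfrac12\|w\|^2+2d(y^+)^2.$$

Since $\alpha A^+\le\frac{13}{12}a$, it follows that $E-E^+\ge\frac\alpha3\big(E^+-2d(y^+)^2\big)$. Also $(1+\frac\alpha{12})^3\le1+\frac{7\alpha}{24}$ on $[0,1]$. Hence at each step $k\ge1$,

$$E^+\le16\,d(y^+)^2\qquad\text{or}\qquad(A^+)^3E^+\le A^3E.\tag{11}$$

*The energy shrinks with the level sets.* Assume (9) and let $\pi=\min\{\frac2q,\frac34\}$. We show by induction that

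$$E_k\le CR^2(\delta_k/\Delta)^\pi,\qquad k\ge1.\tag{12}$$

First, $A_1\le CR^2/\Delta$. If $d(y_1)\ge R/2$, this follows from $A_1F_1\le R^2$ and (9). Otherwise $\|s_0\|\ge R/2$, so $h_0\ge cM_pR^{p-1}\ge c\Delta/R^2$. Therefore $E_1\le CR^2\min\{1,\delta_1/\Delta\}$, which gives (12) for $k=1$.

In the first case of (11), $E^+\le16R^2\min\{1,(\delta^+/\Delta)^{2/q}\}$, which gives (12) directly. In the second case,

$$E\delta^{-\pi}=(A^3E)^{\pi/3}E^{1-4\pi/3}$$

does not increase. This proves (12).

*Counting.* Call a step *long* if $h_k>L_k$, and *short* otherwise. In any stage, $A_k\le2A$ and $\alpha_k\le1$ imply $\sum\alpha_k\le13$. A short step has $\alpha_k\ge\tau_k/2$, so the sum of $\tau_k$ over the short steps of the stage is at most $26$.

Along consecutive long steps, $\tau_k$ is halved each time. Each maximal series of long steps either opens the stage, or starts with at most twice the $\tau$ of the preceding short step. Hence $\sum\tau_k\le C$ over the whole stage. In particular, at most $C$ of its steps have $\tau_k=\frac12$.

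By (10), $\sum\|w_k\|^2\le5E$ over the stage, and a long step has $h_k\ge1/(4\tau_k^2A)$. By Lemma 4, (12) and $E\le R^2$, the number of long steps in stage $i$ is at most

$$C\Big(\frac{M_pE^{(p+1)/2}}\delta\Big)^{\frac2{3p+1}}\le Cn_i,\qquad n_i=\Big(\kappa\min\big\{2^{-i},\,2^{i(\pi\frac{p+1}2-1)}\big\}\Big)^{\frac2{3p+1}}.$$

Every step not yet counted doubles $\tau$. Since $\tau_k\le\tau_1=\frac12$, the doublings in an initial segment of the run are no more numerous than the halvings. So the number of $k\ge1$ with $\delta_k>\varepsilon$ is at most $C\sum(1+n_i)$, summed over (7).

The exponent $\pi\frac{p+1}2-1$ is positive, zero or negative according as $q<p+1$, $q=p+1$ or $q>p+1$. Here we use $p\ge2$, which gives $\frac34>\frac2{p+1}$. Summation yields the three cases of $N_2$.

Without (9), define the stages with $\Delta=M_pR^{p+1}$ and use only the first term of the minimum. The sum is then $O\big((M_pR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$. $\blacksquare$

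### 3.2. Implementation details

An iteration of Algorithm 2 uses one oracle call of order $p$, one convex subproblem and one gradient. Theorem 6 is therefore an oracle complexity bound. For $q=p+1$ it matches the lower bound of Bai (2026).

*Superlinear final phase.* Let (1) hold with $q<p+1$. Keep an output sequence $\hat y_0=y_0$, $\hat y_{k+1}=T_0(\tilde y_k)$, where $\tilde y_k$ is the better of $\hat y_k$ and $y_{k+1}$. This sequence does not affect the method.

Taylor's formula gives $f(T_0(x))\le f(b)+\frac{M_p}{p!}\|b-x\|^{p+1}$ for all $b$. So $T_0$ never increases $f$, and it maps the quantity $e=\kappa^{q/(p+1-q)}(f-f^*)/\Delta$ to at most $e^{(p+1)/q}$. By Theorem 6, $e\le\frac12$ after $O(\kappa^{2/(3p+1)})$ iterations. For $\varepsilon\le\Delta/4$ the total is therefore

$$O\big(\kappa^{\frac2{3p+1}}+\log\log\tfrac\Delta\varepsilon\big),$$

and no switching rule is needed.

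*Unknown $M_p$.* Assume (9). Replace $M_p$ by an estimate, initially $M^0$. Whenever $\|g+(L+h)s\|>\frac12(L+h)\|s\|$, double the estimate and recompute the step. Any stationary point of the subproblem may be used. By Taylor's formula, the estimate never exceeds $\bar M=\max\{M^0,2M_p\}$. Define $\kappa$ using $\bar M$.

The proof needs a lower bound on the estimate only to show $A_1\le CR^2/\Delta$. To avoid this, set

$$A_1=\frac{\|s_0\|}{24\|\nabla f(y_0)\|}.$$

Monotonicity of $\nabla f$ gives $\|\nabla f(y_0)\|\ge h_0\|s_0\|/2$, so $A_1\le a_0/12$ and still $E_1\le R^2/3$. Since $\|\nabla f(y_0)\|\ge\Delta/R$, we get $A_1\le R^2/\Delta$.

Finally, either $\|s_0\|\ge R/2$ or $c\Delta/R\le\|g_0\|\le C\bar M\|s_0\|^p$. Hence $\delta_1\le C\kappa^{1/p}R\|\nabla f(y_0)\|$. Each additional stage above the range (7) costs $O(1)$ steps. The number of tensor steps is thus

$$O\Big(N_2+\log\frac{\bar M}{M^0}+\log\frac{R\|\nabla f(y_0)\|}\Delta\Big).$$

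## Appendix A. Technical lemmas

Lemmas 7–9 prove Proposition 5. We first generate a trajectory using different functions on successive blocks of steps, and then join these functions into one. Smoothed maxima are a standard tool in lower bounds (Agarwal and Hazan, 2018), and Bai (2026) uses them at several scales.

### A.1. The trajectory

Let $e_0,e_1,\dots$ be orthonormal; only finitely many will be used. Put $P_0=-P_{-1}=\frac{\sqrt3}2e_0$ and $P_j=e_j$ for $j\ge1$. For $j\ge0$ and $\xi\in[0,1]$, define

$$\nu_j=2P_j-P_{j-1}-P_{j+1},\qquad Z_j(\xi)=\tfrac{(1-\xi)^2}2P_{j-1}+\big(\tfrac12+\xi-\xi^2\big)P_j+\tfrac{\xi^2}2P_{j+1}.$$

Then $Z_j''=-\nu_j$, $Z_j(0)+\frac12Z_j'(0)=P_j$ and $Z_j(0)-\frac12Z_j'(0)=P_{j-1}$. Direct computation gives

$$\langle\nu_j,Z_j\rangle+\tfrac12\|Z_j'\|^2=\tfrac32,\qquad\langle\nu_i,Z_j\rangle\le0\quad(|i-j|\ge2),\tag{13}$$

and the following values.

| | $\langle\nu_j,Z_j\rangle$ | $\langle\nu_j-\nu_{j+1},Z_j\rangle$ | $\langle\nu_j-\nu_{j-1},Z_j\rangle$ |
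|---|---|---|---|
| $j=0$ | $\xi(36-31\xi)/8$ | $6\xi(1-\xi)$ | |
| $j=1$ | $(5+22\xi-23\xi^2)/8$ | $(1-\xi)(9+39\xi)/8$ | $\xi(6-5\xi)$ |
| $j\ge2$ | $\frac12+3\xi(1-\xi)$ | $(1-\xi)(1+5\xi)$ | $\xi(6-5\xi)$ |

Choose, in this order and depending only on $p,q$, a small $\beta>0$, a large integer $J_0$, and a lower threshold for $m$. In Lemmas 7 and 8, the constants $c,C$ do not depend on these choices. The symbol $o(1)$ refers to $m\to\infty$, uniformly in all indices and in $r_*$. Put

$$r_0=1/J_0,\qquad\zeta=r_0^{p+4},\qquad\chi_0=\tfrac1{4(p+2)^3},\qquad\chi=\min\{\chi_0,\,p+1-q\},$$

$$\varrho(x)=\sqrt{r_*^2+\|x\|^2},\quad\Omega=\zeta r_*^{p+1-q}\varrho^q,\quad W=\zeta\varrho^{p+1},\quad\omega(r)=\max\Big\{\frac r{r_0},\frac{r_*}r\Big\}^\chi.$$

On $[r_*,r_0]$ we have $m^{-\chi/2}\le\omega\le1$, and $r\omega(r)$ is nondecreasing. By homogeneity in $(r_*,x)$,

$$\|\nabla^l\Omega\|\le C\zeta r_*^{p+1-q}\varrho^{q-l},\qquad0\le l\le p+1.\tag{14}$$

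Since $\frac1q\|\cdot\|^q$ satisfies (1) with modulus $2^{2-q}$ (Nesterov, 2008), $\Omega$ satisfies it with modulus $c\zeta r_*^{p+1-q}$.

Start from $y_0=u_0=\sqrt3e_0$. In block $j$ we apply the formulas of Algorithm 1, with $M_p=(p-1)!\,m^{2p}$ and a constant $L$, to

$$Q_j=\ell_j+\Omega,\qquad\ell_j(x)=\langle c_j,x\rangle-b_j.$$

Let $(B_j,y,u)$ be the value of $(A,y,u)$ at the start of the block. Its parameters are defined as follows.

1. For $j<J_0$ set $r_j=r_0$ and $U_j=1$. For $j\ge J_0$ set
$$\mathcal E_j=B_j\big(Q_{j-1}(y)-2\eta_{j-1}\big)+\tfrac12\|u\|^2,\quad r_j=r_0\Big(\frac{\mathcal E_j/B_j}{\mathcal E_{J_0}/B_{J_0}}\Big)^{\frac1{p+1}},\quad U_j^2=\frac{\mathcal E_j}{\frac32-\beta\omega_j}.$$
In both cases $\omega_j=\omega(r_j)$ and $\eta_j=r_j^{p+1}m^{-3/2}$. The construction stops at the first $j=J$ with $r_J<r_*$.

2. Define $L$ by $\frac27(\frac97)^{p-1}L^p=m^{2p}(\|\nu_j\|r_j^p)^{p-1}$, so that $L\asymp m^2r_j^{p-1}$. End the block as soon as $A\ge B_j+U_j/r_j^p$. This determines $B_{j+1}$ independently of $\ell_j$. Put $D_j=B_{j+1}-B_j$ and $G_j=U_j/D_j$.

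3. Within the block, use the variables
$$\xi=\frac{A-B_j}{D_j},\qquad\hat u=\frac u{U_j},\qquad\hat v=\frac{Ay}{U_jD_j}.$$
With their initial values $\hat u^0,\hat v^0$, set $c_j=G_j(\hat v^0+\frac32\hat u^0-P_{j+1})$.

4. Set $b_0=\beta r_0^{p+1}$. For $j\ge1$, choose $b_j$ so that $\ell_j(y)=\ell_{j-1}(y)-2\eta_{j-1}$ at the start of the block.

Put $\theta_j=r_0^4$ for $j<J_0$, and $\theta_j=r_0\omega_j$ for $j\ge J_0$. Note that $1/m=o(\theta_j)$.

**Lemma 7.** *The following hold in every block $j<J$.*

*(a) Each step satisfies (3) and $\|s\|\le Cr_j/m^2$. If $j\ge1$, it increases $\xi$ by at least $c\sqrt{r_0}/m$.*

*(b) $G_j=(1+o(1))r_j^p$, $c_j=G_j(\nu_j+O(\theta_j))$ and $\hat v=Z_j(\xi)+O(\theta_j)$. Between any two states of the block, $\hat v-Z_j(\xi)$ changes by $O(\theta_j)|\xi-\xi'|$.*

*(c) $b_j\asymp\beta\omega_jr_j^{p+1}$ and $r_j/U_j\le Cr_0$.*

*(d) $0\le\log(r_j/r_{j+1})\le Cr_0$. For $j\ge J_0$ this logarithm is at least $c/m$.*

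*The total number of steps is finite and satisfies the lower bound on $N$ in Proposition 5.*

**Proof.** For $j\ge J_0$ let $\phi_j=r_j/\sqrt{\mathcal E_j}$. We use induction on $j$, with the hypothesis

$$\|\hat v^0+\tfrac12\hat u^0-P_j\|\le C_0\theta_j,\qquad\|\hat v^0-\tfrac12\hat u^0-P_{j-1}\|\le3C_0\theta_j,\qquad\phi_j\le C_1\theta_j\ \ (j\ge J_0).\tag{15}$$

At $j=0$ both errors vanish. We take $r_0$ small in terms of $C_0,C_1,\beta$. The constants below are then independent of $C_0,C_1$ unless these are displayed.

*Step sizes.* For $j<J_0$, the lengths of the earlier blocks give $B_j=(1+o(1))jr_0^{-p}$. For $j\ge J_0$ we have $B_jr_j^{p+1}\asymp U_j^2$. This uses $B_{J_0}=(1+o(1))r_0^{-p-1}$ and (17) below, both of which come from the blocks before $J_0$.

Now $\sqrt{A/L}\le a\le1/L+\sqrt{A/L}$ gives $a\le CU_j/(mr_j^p)$. Hence $D_j=(1+O(1/m))U_j/r_j^p$, and each increment $d\xi$ is at most $C/m$. It is at least $c\sqrt{r_0}/m$ for $j\ge1$, and at least $c/m$ for $j\ge J_0$. So a block $j\ge J_0$ has $\asymp m$ steps, and $\log(B_{j+1}/B_j)\asymp\phi_j$.

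*Motion inside the block.* Suppose that so far $\|\hat u\|,\|\hat v\|\le10$, and $\|\hat v\|\le10\xi$ if $j=0$. Then $x=(Ay+au)/A^+$ has norm $O(r_j)$ if $j\ge J_0$, and $O(1)$ otherwise. On such balls, (14) gives $\|\nabla\Omega\|\le C\theta_jG_j$.

Since $\|\nabla^{p+1}Q_j\|\le C$, the optimality condition gives

$$\|g+(L+h)s\|\le Cm^{-2p}h\|s\|.$$

By monotonicity, $L\|s\|^2\le-\langle g,s\rangle\le\|\nabla Q_j(x)\|\,\|s\|$. Thus $\|s\|\le Cr_j/m^2$ and $g=c_j+O(\theta_j)G_j$.

By (15), $\hat c:=c_j/G_j=\nu_j+O(C_0\theta_j)$. Therefore

$$\frac hL\Big(1+\frac hL\Big)^{p-1}=\frac{m^{2p}\big((L+h)\|s\|\big)^{p-1}}{L^p}=\big(1+O(C_0\theta_j)\big)\frac27\Big(\frac97\Big)^{p-1}.$$

So $\frac14<h/L<\frac13$, which implies (3). In particular, $\|w\|\asymp a\|g\|\le CU_j/m$.

We have $u^+=u-ag$ and $A^+y^+=Ay+a(u+w)$. Consequently, each step changes both

$$\hat u-(\hat u^0-\xi\hat c)\qquad\text{and}\qquad\hat v-\big(\hat v^0+\xi\hat u^0-\tfrac{\xi^2}2\hat c\big)$$

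by $O(\theta_j)\,d\xi$. This preserves the assumed bounds. It proves (a) and (b), and also $\hat u=Z_j'(\xi)+O(C_0\theta_j)$. At $\xi=1$, the choice of $c_j$ gives

$$\hat v+\tfrac12\hat u=P_{j+1}+O(\theta_j),\qquad\hat v-\tfrac12\hat u=\hat v^0+\tfrac12\hat u^0+O(\theta_j).\tag{16}$$

*Offsets.* Let $j+1<J_0$, and let $y$ be the last point of block $j$. Since $\langle\nu_{j+1}-\nu_j,Z_j(1)\rangle=0$,

$$b_{j+1}-b_j=\langle c_{j+1}-c_j,y\rangle+2\eta_j=O(C_0r_0^{p+4}).$$

Hence $b_j=(\beta+O(C_0r_0^2))r_0^{p+1}$ for $j<J_0$.

At any state of any block, (13) gives

$$AQ_j(y)+\tfrac12\|u\|^2=U_j^2\big(\tfrac32+O(C_0\theta_j)\big)-Ab_j+A\Omega(y).$$

At the end of block $J_0-1$ this yields

$$\mathcal E_{J_0}=\tfrac32-\beta+O(C_0r_0^2),\qquad U_{J_0}=1+O(r_0),\qquad\phi_{J_0}\le r_0.\tag{17}$$

At the start of a block $j\ge J_0$, the left-hand side equals $\mathcal E_j=(\frac32-\beta\omega_j)U_j^2$, and $B_j\Omega(y)=O(\theta_j)U_j^2$. Therefore $B_jb_j=U_j^2\omega_j(\beta+O(C_0r_0))$. Together with (15), this proves (c).

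*Loss of energy.* Let $j\ge J_0$. By (5) with $b=0$, one step decreases $AQ_j(y)+\frac12\|u\|^2$ by exactly

$$a\big[\langle g,y^+\rangle-Q_j(y^+)\big]+A\big[Q_j(y)-Q_j(y^+)-\langle g,y-y^+\rangle\big]+\tfrac12\big[\|w\|^2-\|u^+-\bar u\|^2\big].$$

The first bracket is $b_j+O(\theta_j)r_j^{p+1}\asymp\beta\omega_jr_j^{p+1}$. The second term lies in $[0,CU_j^2/m^2]$, by (14) and $\|y^+-y\|\le Cr_j/m$. The third term is $\asymp U_j^2/m^2$. Passing to the next block costs a further $O(U_j^2m^{-3/2})$. Summing over the block, we get

$$\log\frac{\mathcal E_j}{\mathcal E_{j+1}}\asymp\beta\omega_j\phi_j+\frac1m,\qquad\log\frac{r_j}{r_{j+1}}\asymp\phi_j+\frac1m.\tag{18}$$

This proves (d) and the finiteness of $J$.

*Closing the induction.* First let $q=p+1$. The number $\phi_j^{p+1}$ is a fixed multiple of $B_j^{-1}\mathcal E_j^{-(p-1)/2}$. For small $\beta$, (18) therefore gives

$$\log(\phi_{j+1}/\phi_j)\le-c\phi_j+C/m.\tag{19}$$

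Fix a large constant $C_2$. While $\phi_j>C_2/m$, the sequence decreases. Once it falls below this level, it stays below $2C_2/m$. Hence $\phi_{j+1}\le r_0=\theta_{j+1}$.

Now let $q<p+1$. For $J_0\le i\le j$ we have $\mathcal E_i\le2$, so (18) gives

$$1/r_{i+1}-1/r_i\asymp(\phi_i+1/m)/r_i\ge c.\tag{20}$$

As $1/r_j\le m$, it follows that $j-J_0\le Cm$. Using (18) again, and $\chi>0$,

$$\log\frac{\mathcal E_{J_0}}{\mathcal E_{j+1}}\le C\sum_{i=J_0}^j\Big(\omega_i\log\frac{r_i}{r_{i+1}}+\frac1m\Big)\le C\int_{r_*/2}^{r_0}\omega(r)\frac{dr}r+C\le C.$$

Thus $\phi_{j+1}\le Cr_{j+1}\le C\theta_{j+1}$. This fixes $C_1$.

By (17) and (18), the ratios $U_{j+1}/U_j$ and $D_{j+1}/D_j$ are $1+O(C_1\theta_{j+1})$, and $\theta_j\le2\theta_{j+1}$. So (16) implies (15) for $j+1$, provided $C_0$ is large in terms of $C_1$.

*Number of steps.* If $q<p+1$, the increments in (20) are also at most $C$. Hence $J-J_0\ge cm$.

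If $q=p+1$, then by (19) the blocks before $\phi_j$ first reaches $C_2/m$ have $\sum(\phi_j+1/m)\le C\log m$. Every later block adds at most $C/m$ to this sum. By (18),

$$\log(r_0/r_*)\le C\log m+C(J-J_0)/m.$$

Since $r_*\le m^{-C}$, we get $J-J_0\ge cm\log(1/r_*)$. In both cases, each of these blocks has $\asymp m$ steps. $\blacksquare$

### A.2. Separation of the pieces

**Lemma 8.** *For each step $k$ of block $j$, and for $x\in\{x_k,y_{k+1}\}$,*

$$\ell_j(x)\ge cr_j^{p+1},\qquad\ell_j(x)>2W(x),\qquad\ell_j(x)>\ell_i(x)+\eta_i\quad(0\le i<J,\ i\ne j).$$

**Proof.** Consider the state after the step, and write $y=y_{k+1}$. Let $\lambda=\xi$ if $j=0$, and $\lambda=1$ otherwise. Put $Y=U_jD_j\lambda/A$. Then $Y\asymp r_j$ for $j\ge J_0$, and $r_0/2\le Y\le2$ for $j<J_0$. By Lemma 7(b), $\|y\|\le CY$ and

$$\langle c_i,y\rangle=G_iY\big(\langle\nu_i,Z_j(\xi)\rangle/\lambda+O(\theta_i+\theta_j)\big).\tag{21}$$

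The table gives $\langle\nu_j,Z_j\rangle\ge\lambda/2$. Since $\beta$ is small, $\ell_j(y)\ge G_jY/4$, whereas $W(y)\le Cr_0^4G_jY$. As $\|x_k-y\|\le Cr_j/m^2$, the first two claims follow.

Moving from $y$ to $x_k$ changes $\ell_j-\ell_i$ by $o(\eta_{\min\{i,j\}})$. So it remains to prove

$$\ell_j(y)-\ell_i(y)\ge2\eta_{\min\{i,j\}}.$$

*Case $i\ge j+2$.* By (13) and (21), $\ell_i(y)\le Cr_0G_jY$, which suffices.

*Case $i\le j-2$.* We have $(\theta_i+\theta_j)Y\le Cr_0\omega_ir_i$. For $j<J_0$ this is immediate, and otherwise it follows from $\omega_jr_j\le\omega_ir_i$. By (13), (21) and Lemma 7(c), $\ell_i(y)\le-b_i/2\le-2\eta_i$.

*Case $i=j\pm1$.* Along the block, consider

$$\Psi=\frac{A(\ell_j-\ell_i)(y)}{U_j^2}=\Big\langle\frac{c_j-c_i}{G_j},\hat v\Big\rangle-\frac{A(b_j-b_i)}{U_j^2}.$$

By Lemma 7(b)–(d), $\Psi-\langle\nu_j-\nu_i,Z_j(\xi)\rangle$ changes by $O(r_0)|\xi-\xi'|$ between any two states. We combine this with the table.

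- Let $i=j-1$. Then $\Psi(\xi)\ge\Psi(0)+\xi/2$, with $\Psi(0)=O(m^{-3/2})$ and $\xi\ge c\sqrt{r_0}/m$. This exceeds $2A\eta_i/U_j^2=O(m^{-3/2})$.
- Let $i=j+1$, and $j\ge1$ or $\xi\ge\frac12$. Then $\Psi(\xi)\ge\Psi(1)=2B_{j+1}\eta_j/U_j^2\ge2A\eta_j/U_j^2$.
- Let $i=1$, $j=0$ and $\xi<\frac12$. Then $\Psi(0)=0$ gives $\Psi(\xi)\ge\xi$, so $(\ell_0-\ell_1)(y)\ge1/D_0\ge2\eta_0$. $\blacksquare$

### A.3. Smoothing

**Lemma 9.** *There is a convex $\hat f\in C^{p+1}$ such that $\hat f\ge W$, $\hat f(0)=W(0)$ and $\|\nabla^{p+1}\hat f\|\le Cm^{(3p+1)/2}$. For each step $k$ of block $j$, it equals $\ell_j$ near $x_k$ and near $y_{k+1}$.*

**Proof.** Let $\varphi(\gamma)=(1+\gamma)_+^K$ with $K=2(p+1)/\chi_0$. For $t>0$ put

$$\Phi(x,t)=\varphi\Big(m^{3/2}\Big(\frac{W(x)}t-1\Big)\Big)+\sum_{i<J}\varphi\Big(\frac{\ell_i(x)-t}{\eta_i}\Big).$$

The function $W/t$ is jointly convex, because $\sqrt W$ is convex and positive. Hence $\Phi$ is convex. As $t$ grows, $\Phi$ decreases from $+\infty$ to $0$, with $\partial_t\Phi<0$ wherever $\Phi>0$. So the equation $\Phi(x,\hat f(x))=1$ defines a $C^{p+1}$ function with convex epigraph $\{\Phi\le1\}$.

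On its graph every summand is at most $1$, so $\hat f\ge W$. Since $b_i\ge2\eta_i$, equality holds at $0$. The last claim of the lemma follows from Lemma 8.

To bound the derivatives, fix $x$ and write $\varrho=\varrho(x)$, $\Lambda=m^{\chi_0}$. Call a summand *active* if it is positive at $(x,\hat f(x))$. The other summands have zero derivatives there up to order $p+1$. If summand $i$ is active, then

$$Cr_i^p\varrho\ge\langle c_i,x\rangle\ge W(x)+b_i/2.$$

By Lemma 7(c) and $\omega_i\ge m^{-\chi_0/2}$, this forces $\varrho/\Lambda\le r_i\le\Lambda\varrho$ for large $m$. By Lemma 7(d), at most $J_0+Cm\log\Lambda\le m^2$ summands are active.

For a unit vector $e$, consider

$$\tilde\Phi(\alpha,t)=\Phi\big(x+\alpha\varrho m^{-3/2}e,\ \hat f(x)+t\varrho^{p+1}m^{-3/2}\big)$$

at the origin. The argument $\gamma_i$ of each active summand has partial derivatives of orders $1,\dots,p+1$ bounded by $C\Lambda^{p+1}$, and $-\partial_t\gamma_i\ge\Lambda^{-p-1}$. For the affine arguments this follows from the range of $r_i$. For the first summand, activity gives $W\le\hat f\le2W$, so the corresponding bounds are $C\zeta^{-p-1}$ and $1/(4\zeta)$.

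Over the active summands, $\sum(1+\gamma_i)^K=1$. Hölder's inequality gives, for $1\le l\le p+1$,

$$1\le\sum(1+\gamma_i)^{K-l}\le m^{2(p+1)/K}=\Lambda.$$

Hence each partial derivative of $\tilde\Phi$ of order $1,\dots,p+1$, divided by $\partial_t\tilde\Phi$, is at most $C\Lambda^{(p+2)^2}$ in absolute value.

The $(p+1)$-th derivative of the implicit function $t(\alpha)$ is a fixed polynomial of degree at most $2p+1$ in these ratios. It is therefore bounded by $C\Lambda^{(2p+1)(p+2)^2}\le Cm^{1/2}$. Undoing the scaling multiplies this by $m^{3p/2}$. $\blacksquare$

**Proof of Proposition 5.** Take $f=\hat f+\Omega$. It satisfies (1) with $\sigma_q\ge c\zeta r_*^{p+1-q}$. Its minimizer is $0$, so $R=\sqrt3$ and $f^*=2\zeta r_*^{p+1}$. Since $p\ge2$, we have $\|\nabla^{p+1}f\|\le Cm^{(3p+1)/2}\le M_p$ for large $m$.

Near the points $x_k,y_{k+1}$ of block $j$, we have $f=Q_j$. So the constructed sequence is a run of Algorithm 1 on $f$. Lemma 8 gives $F_k\ge cr_*^{p+1}$, and Lemma 7 gives the length of the run. $\blacksquare$

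The example does not depend on overestimating $M_p$. Adding a suitable nonnegative multiple of $(\langle e_0,x\rangle-10)_+^{p+1}$ makes $M_p$ the exact Lipschitz constant. By (6), this does not change the run.

### A.4. The logarithmic term

**Lemma 10.** *There is a one-dimensional problem with $M_p=R=1$ and $\sigma_q\ge c$ on which Algorithm 1 has an infinite run with $F_k\ge c\,7^{-2pk}$.*

**Proof.** Take $y_0=1$ and

$$f(x)=\frac\mu2x^2+\frac{(|x|-3)_+^{p+1}}{(p+1)!},$$

where $\mu$ is a large constant. Since $f''(x)\ge c|x|^{q-2}$, (1) holds. By (6), all iterates lie in the quadratic region, so

$$y^+=\frac{L+h}{\mu+L+h}\,x.$$

If $u\ne0$, an admissible $L$ exists: $h/L$ is continuous in $L$, tends to $\infty$ as $L\to0$, and tends to $0$ as $L\to\infty$.

We show inductively that $A_k|u_k|^{p-1}\le C_3$, and that $|y_k|\le C|u_k|/\mu$ for $k\ge1$. These bounds give $|s|\le|x|\le|u|\le1$. Hence $L+h\le C|u|^{p-1}$ and $|y^+|\le C|x|/\mu$. They also give $\tau\ge c/C_3$, because $1-\tau=\tau^2LA$.

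Thus $w=s/\tau=-(1+o(1))u$ as $\mu\to\infty$, and

$$u^+=u+(1+h/L)w=-(h/L+o(1))u.$$

By (3), $|u|/7\le|u^+|\le|u|/2$ for large $\mu$. This preserves the bound on $|y|$.

If $\tau\le\frac12$, then $A^+\le2A$. Otherwise $A^+=1/(L\tau^2)\le C/|u|^{p-1}$, with $C$ independent of $C_3$. In both cases the bound on $A|u|^{p-1}$ is preserved, once $C_3$ is large.

Finally, $|y_{k+1}|\ge h_k|s_k|/\mu\ge c|u_k|^p\ge c\,7^{-pk}$, which proves the lemma. $\blacksquare$
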